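# IN-CONTEXT FULL CONFORMAL PREDICTION: A SIMPLER PROOF OF EFFICIENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frozen in-context predictor can produce full conformal prediction sets without being refitted. Anonymous (2026) showed that these sets approach the oracle interval at a rate governed by prediction risk and prompt stability, and that pretrained softmax Transformers attain the minimax risk over Hölder classes. We give a simpler, self-contained proof of both parts of this guarantee, with the same hypotheses, rates and architecture. For the conformal part, one first-moment inequality replaces the pairwise covariance analysis and the separate treatment of bias. For the Transformer part, we write the local polynomial estimator as a ratio of two polynomials and observe that the usual ReLU network for multiplication also divides. This removes the iterative linear-system solver and its error analysis. The only tail bound used in the paper is Markov's inequality.

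## 1 INTRODUCTION

A pretrained Transformer can solve a new regression problem from the examples in its prompt (Garg et al., 2022). Full conformal prediction turns its output into a set with guaranteed coverage (Vovk et al., 2005). Coverage follows from symmetry alone, whereas showing that the set is small requires an analysis of the predictor.

For classical estimators, Lei et al. (2018) compare conformal sets with oracle intervals under stability assumptions. Steinberger & Leeb (2023) and Amann (2025) use stability to obtain training-conditional coverage. For in-context regression, Ching et al. (2026) reach the minimax rate by implementing local polynomial estimation with linear attention.

The main result of Anonymous (2026), which we call the *source paper*, is an efficiency guarantee in two parts. Its Theorem 2 bounds the distance from the conformal set to the oracle interval in terms of risk and stability. Its Theorem 4, which rests on the construction in its Theorem 3, supplies the risk bound for softmax Transformers. To our knowledge, no other proof of these statements has appeared. The original argument uses nine lemmas and imports results on ReLU networks. How much of this machinery is needed?

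**Contributions.** We prove the whole guarantee from four short lemmas. The theorems are due to the source paper, and we keep its numbering.

- We control the bias and the dependence of the leave-one-out scores in one step, by testing their empirical distribution against a clipped copy of itself.
- We construct the Transformer from Cramer's rule and one scalar identity. No matrix iteration, precision schedule, recentering of moments or spectral perturbation bound is needed. The upper eigenvalue hypothesis of the original construction also disappears.
- We bound the risk of this Transformer by one second-moment calculation, in place of Bernstein bounds for several empirical moments.

## 2 FULL CONFORMAL PREDICTION WITH IN-CONTEXT PREDICTORS

Fix $\alpha\in(0,1)$, a predictor $f$, a sample $D_n=((\mathbf x_i,y_i))_{i\le n}$ and a test covariate $\mathbf x_{n+1}$. Given a candidate $z$, append $(\mathbf x_{n+1},z)$ to the sample and delete the $i$th pair to obtain the prompt $D^z_{-i}$. Put

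$$\widehat y_i^z=f(D^z_{-i},\mathbf x_i),\qquad \widehat S_i^z=|y_i-\widehat y_i^z|\quad(i\le n),\qquad \widehat\mu=f(D_n,\mathbf x_{n+1}).$$

Let $k_\alpha=\lceil(n+1)(1-\alpha)\rceil$. Let $\widehat q^z$ be the $k_\alpha$th smallest of $\widehat S^z_1,\dots,\widehat S^z_n$, or $+\infty$ if $k_\alpha>n$. The conformal set is

$$\widehat\Gamma_\alpha=\{z:|z-\widehat\mu|\le\widehat q^z\}.\tag{1}$$

**Finite-sample validity.** Call $f$ *context-order invariant* if reordering the pairs in a prompt never changes its output. We recall the classical coverage statement, whose proof is in Appendix A.

**Theorem 1 (Finite-sample validity).** *If $f$ is context-order invariant and the $n+1$ observations are exchangeable, then $\mathbb P(y_{n+1}\in\widehat\Gamma_\alpha)\ge1-\alpha$.*

## 3 STATISTICAL EFFICIENCY OF CONFORMAL SETS

**Statistical model and prediction risk.** A task consists of a random function $m:[0,1]^d\to[-M,M]$ and observations $y_i=m(\mathbf x_i)+\varepsilon_i$, $i\le n+1$. The covariates are i.i.d., the noises are i.i.d., and the function, covariates and noises are mutually independent. The noise is symmetric, is supported on $[-1,1]$, and has a density $f_\varepsilon\le C_\varepsilon$.

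Predictors have range in $[-M,M]$. The predictor $\widehat f_T$ is trained on $T$ independent tasks and evaluated on a fresh one. We write $\mathbb P_{\rm test}$ and $\mathbb E_{\rm test}$ for the law of the fresh task with the predictor fixed. The excess risk is

$$r(f)=\mathbb E_{\rm test}\{f(D_n,\mathbf x_{n+1})-m(\mathbf x_{n+1})\}^2.$$

Limits are taken as $n\to\infty$ along $T=T_n$.

**Oracle benchmark.** Let $H$ be the distribution function of $|\varepsilon|$, and let $q_\alpha$ be its $(1-\alpha)$-quantile. The oracle interval is $\Gamma^*_\alpha=[m(\mathbf x_{n+1})-q_\alpha,\,m(\mathbf x_{n+1})+q_\alpha]$. We call the noise *regular* if the density of $|\varepsilon|$ is $L_\varepsilon$-Lipschitz on $[0,\infty)$ and is at least $c_\alpha>0$ on $(q_\alpha-\eta_\alpha,q_\alpha+\eta_\alpha)$, for some $0<\eta_\alpha<q_\alpha$.

### 3.1 Prompt stability and oracle approximation

As in the source paper, candidates in (1) are from now on restricted to $\mathcal Y=[-M-1,M+1]$. We drop the superscript $z$ when $z=y_{n+1}$. Let $\widehat y_i^{(j)}$ be the value of $\widehat y_i$ after $\varepsilon_j$ is replaced by an independent copy, over which $\mathbb E_{\rm test}$ also averages. For $n\ge2$, set

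$$\widehat\kappa=\sup_{z\in\mathcal Y}\max_{i\le n}|\widehat y_i^z-\widehat y_i|,\qquad \rho(f)=\frac1{n(n-1)}\sum_{\substack{i,j\le n\\ i\ne j}}\mathbb E_{\rm test}|\widehat y_i-\widehat y_i^{(j)}|.$$

**Assumption 1 (Prompt stability).** For $f=\widehat f_T$, we have $\widehat\kappa=O_p(\kappa_n)$ and $\rho(f)=O_p(\rho_n)$, where $\kappa_n,\rho_n\to0$ are deterministic.

**Theorem 2 (Oracle approximation).** *Let the noise be regular, let Assumption 1 hold, and let $r(\widehat f_T)=O_p(a_{n,T})$ for a deterministic sequence $a_{n,T}\to0$. Then*

$$|\mathrm{Leb}(\widehat\Gamma_\alpha)-2q_\alpha|=O_p\big(\sqrt{n^{-1}+\rho_n}+a_{n,T}+\kappa_n\big),\tag{2}$$

$$\mathrm{Leb}(\widehat\Gamma_\alpha\triangle\Gamma^*_\alpha)=O_p\big(\sqrt{n^{-1}+\rho_n}+\sqrt{a_{n,T}}+\kappa_n\big).\tag{3}$$

The difficulty is to bound the difference $W$ between the empirical distribution function of the scores and $H$ at a fixed point. The source paper centers each summand conditionally, bounds all pairwise covariances, and then controls the random centering separately. This is in the tradition of second-moment stability bounds (Bousquet & Elisseeff, 2002).

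We instead estimate the single expectation $\mathbb E[W\,\mathrm{clip}_s(W)]$, where $\mathrm{clip}_s$ is projection onto $[-s,s]$. The Lipschitz property of the clip produces the stability term, and its boundedness produces the risk term. Resampling one coordinate inside a test function is a standard device of Stein's method (Stein, 1972; Chatterjee, 2007). The remaining passage from distribution functions to sets follows Lei et al. (2018) and the source paper. Appendix B contains the proof, including an explicit finite-sample bound.

## 4 NONPARAMETRIC GUARANTEES FOR SOFTMAX TRANSFORMERS

We turn to the risk that enters Theorem 2. The closest constructions solve the local normal equations iteratively. Ching et al. (2026) run gradient descent, and their extension to softmax attention uses order $\log^2n$ layers. The source paper reaches order $\log n$ by running Newton–Schulz iterations with increasing precision. Other recent constructions address different settings. Seo & Kim (2026) treat covariates with local geometric structure, and Anato et al. (2026) treat univariate Besov classes with networks of polynomial width.

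### 4.1 Nonparametric model and pretraining

Let $\beta>0$ and $p=\lceil\beta\rceil-1$. In this section, $m\in C^p([0,1]^d)$, its derivatives of orders $0,\dots,p$ are bounded by $M$, and those of order $p$ are $(\beta-p)$-Hölder with constant $M$. The covariate density lies between $c_{\mathbf x}>0$ and $C_{\mathbf x}<\infty$ almost everywhere on $[0,1]^d$. Pretraining minimizes

$$\widehat R_T(f)=\frac1T\sum_{t=1}^T\{y^{(t)}_{n+1}-f(D_n^{(t)},\mathbf x^{(t)}_{n+1})\}^2.$$

### 4.2 Transformer-induced hypothesis class

Put $J=\binom{d+p}{p}$ and $W_0=2d+4\binom{d+2p}{2p}+6J^2+8J+4p+40$. A prompt is encoded as a matrix $\mathbf Z\in\mathbb R^{(n+1)\times W_0}$ with context rows $(\mathbf x_i,y_i,0,1,\mathbf 0)$ and query row $(\mathbf x_{n+1},0,1,1,\mathbf 0)$. A block first applies

$$\mathbf Z\mapsto\mathbf Z+\mathrm{softmax}_{\rm row}\big(\mathbf{ZQ}(\mathbf{ZK})^\top/\sqrt{W_0}\big)\mathbf{ZV},$$

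with square parameter matrices. It then maps each row $\mathbf z$ to $\mathbf z+\mathrm{ReLU}(\mathbf z\mathbf W_1+\mathbf b_1)\mathbf W_2+\mathbf b_2$, with $3W_0$ hidden units. The prediction is $\mathrm{clip}_M$ of entry $(n+1,d+1)$ after the last block.

Let $\mathcal F(L,B,S)$ consist of the predictors with $L$ blocks and at most $S$ nonzero parameters, each of magnitude at most $B$. This is the class $\mathcal F(W_0,3W_0,1,L,B,S,M)$ of the source paper. Its members are context-order invariant, since every block commutes with row permutations.

### 4.3 Gaussian local polynomial realization

Let $\boldsymbol\psi(\mathbf u)\in\mathbb R^J$ list the monomials of degree at most $p$ in order of degree, and let $\mathbf e_0=\boldsymbol\psi(\mathbf 0)$. For a query $\mathbf x$ and a bandwidth $h$, put $\mathbf u_i=(\mathbf x_i-\mathbf x)/h$ and $K_i=e^{-\|\mathbf u_i\|^2/2}$. Define

$$w_i=\frac{K_i}{1+\sum_{j\le n}K_j},\qquad \mathbf G_h=\sum_{i\le n}w_i\boldsymbol\psi(\mathbf u_i)\boldsymbol\psi(\mathbf u_i)^\top,\qquad \mathbf b_h=\sum_{i\le n}w_iy_i\boldsymbol\psi(\mathbf u_i).$$

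**Theorem 3 (Softmax Transformer approximation).** *For each $\lambda>0$ there is $C=C(d,p,M,\lambda)$ with the following property. For $h\in(0,1]$ and $\zeta\in(0,1/2)$, there is $f_{h,\zeta}\in\mathcal F(L,Ch^{-2},S)$ with $L\vee S\le C\log(e/(h\zeta))$ such that*

$$|f_{h,\zeta}(D_n,\mathbf x)-\mathrm{clip}_M(\mathbf e_0^\top\mathbf G_h^{-1}\mathbf b_h)|\le\zeta$$

*for all $n$, $D_n\in([0,1]^d\times\mathcal Y)^n$ and $\mathbf x\in[0,1]^d$ with $\mathbf G_h\succeq\lambda\mathbf I$.*

The original statement also assumes $\mathbf G_h\preceq\Lambda\mathbf I$ and allows parameters as large as $Ch^{-\max\{2,2p\}}$.

**Architecture.** We keep the source paper's idea of computing Gaussian-weighted moments with one attention layer. By Cramer's rule, the estimator is a ratio of two fixed polynomials in these moments and $\mathbf x$. Both the products and the final quotient come from the identity

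$$\frac{t^2}{w}=|t|-\frac w4+\frac14\cdot\frac{(w-2|t|)^2}{w}.\tag{4}$$

For $w=1$, iterating (4) gives the squaring network of Yarotsky (2017), up to an affine change of variable. Our observation is that $w$ may itself be an input, because the fold $t\mapsto w-2|t|$ is piecewise linear in both arguments. Division therefore needs only logarithmic size, as multiplication does. The general constructions for division and matrix inversion of Telgarsky (2017) and Kutyniok et al. (2022) carry further logarithmic factors. Repeated homogeneous folding also underlies the approximation of the second-order cone by Ben-Tal & Nemirovski (2001). Appendix D contains the proof.

### 4.4 Excess risk and conformal efficiency

**Theorem 4 (Excess risk).** *There are $C_0,C\ge1$, depending only on $d,\beta,M,c_{\mathbf x},C_{\mathbf x}$, with the following property. For $n,T\ge1$, put $L_n=\lceil C_0\log(en)\rceil$ and $\mathcal F_n=\mathcal F(L_n,C_0n^2,L_n)$. Let $\widehat f_T$ be any measurable minimizer of $\widehat R_T$ over $\mathcal F_n$. For each $\gamma\ge1$, with probability at least $1-2e^{-\gamma}$,*

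$$r(\widehat f_T)\le C\Big[n^{-2\beta/(2\beta+d)}+\frac{\log^4(en)+\log(en)\log(eT)+\gamma}{T}\Big].\tag{5}$$

The proof, in Appendix C, follows the usual comparator-and-net scheme for least squares (Györfi et al., 2002), as do the earlier proofs. The comparator needs no exponential concentration. An ill-conditioned design may be allowed probability $O(1/(nh^d))$, since the variance is already of that order.

**Corollary 1 (Conformal efficiency).** *In Theorem 4, let $T\gtrsim n^{2\beta/(2\beta+d)}\log^4(en)$. Suppose the noise is regular and Assumption 1 holds with $\rho_n=O(n^{-1})$ and $\kappa_n=O(n^{-2\beta/(2\beta+d)})$. Then*

$$|\mathrm{Leb}(\widehat\Gamma_\alpha)-2q_\alpha|=O_p\big(n^{-1/2}+n^{-2\beta/(2\beta+d)}\big),\qquad \mathrm{Leb}(\widehat\Gamma_\alpha\triangle\Gamma_\alpha^*)=O_p\big(n^{-1/2}+n^{-\beta/(2\beta+d)}\big).$$

Indeed, $\log(eT)/T$ is decreasing, so (5) allows $a_{n,T}=n^{-2\beta/(2\beta+d)}$ in Theorem 2. Stability of the trained predictor is a hypothesis here, as it is in the source paper.

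## A FINITE-SAMPLE VALIDITY

*Proof of Theorem 1.* The scores $\widehat S_1,\dots,\widehat S_n,|y_{n+1}-\widehat\mu|$ at the true candidate are exchangeable. Coverage occurs exactly when fewer than $k_\alpha$ scores lie strictly below the last one. At least $k_\alpha$ of the $n+1$ scores have this property, so coverage has probability at least $k_\alpha/(n+1)\ge1-\alpha$. □

## B PROOFS FOR CONFORMAL-SET EFFICIENCY

For a fixed predictor $f$, write $r=r(f)$, $v=n^{-1}+2C_\varepsilon\rho(f)$ and $\widehat H(t)=n^{-1}\sum_{i\le n}\mathbf 1\{\widehat S_i\le t\}$.

**Lemma 1 (Distribution of the scores).** *If the noise is regular, then for all $t\ge0$ and $s>0$,*

$$\mathbb P_{\rm test}\{|\widehat H(t)-H(t)|\ge s\}\le\frac v{s^2}+\frac{L_\varepsilon r}{2s}.$$

*Proof.* We omit the subscript "test". Put $\delta_i=\widehat y_i-m(\mathbf x_i)$ and $I_i=\mathbf 1\{|\varepsilon_i-\delta_i|\le t\}$. The variable $\delta_i$ does not involve $\varepsilon_i$. Also $\mathbb E\delta_i^2=r$, because $(m,D_{-i},\mathbf x_i)$ has the law of $(m,D_n,\mathbf x_{n+1})$.

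Let $\mathbb E_j$ integrate over $\varepsilon_j$ alone. Since $f_\varepsilon$ is even and $(L_\varepsilon/2)$-Lipschitz, we have the second-order estimate also used by Lei et al. (2018) and the source paper:

$$|\mathbb E_jI_j-H(t)|=\Big|\int_0^{\delta_j}\{f_\varepsilon(t+u)-f_\varepsilon(t-u)\}\,du\Big|\le\frac{L_\varepsilon}2\delta_j^2.\tag{6}$$

Let $W=\widehat H(t)-H(t)$, and let $W^{(j)}$ be its value after resampling $\varepsilon_j$. For $i\ne j$, resampling shifts the interval $[\delta_i-t,\delta_i+t]$ by $\widehat y_i^{(j)}-\widehat y_i$. Neither the interval nor the shift involves $\varepsilon_i$, so $I_i$ changes with probability at most $2C_\varepsilon\mathbb E|\widehat y_i-\widehat y_i^{(j)}|$. The term $I_j$ changes by at most one. Hence

$$\frac1n\sum_{j\le n}\mathbb E|W-W^{(j)}|\le v.\tag{7}$$

With $\phi=\mathrm{clip}_s$,

$$\begin{aligned}s^2\,\mathbb P(|W|\ge s)\le\mathbb E[W\phi(W)]&=\frac1n\sum_j\mathbb E\big[(I_j-H(t))\{\phi(W)-\phi(W^{(j)})\}\big]\\&\quad+\frac1n\sum_j\mathbb E\big[(I_j-H(t))\,\phi(W^{(j)})\big].\end{aligned}$$

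The first average is at most $v$ by (7), since $\phi$ is 1-Lipschitz. The second is at most $sL_\varepsilon r/2$ by (6), since $|\phi|\le s$ and $W^{(j)}$ does not involve $\varepsilon_j$. □

*Proof of Theorem 2.* Fix the predictor, let $2/n\le s\le c_\alpha\eta_\alpha/2$, and put $t_\pm=q_\alpha\pm2s/c_\alpha$. Regularity gives $H(t_-)\le1-\alpha-2s$ and $H(t_+)\ge1-\alpha+2s$. Moreover, $1-\alpha\le k_\alpha/n\le1-\alpha+s$.

If $|\widehat H-H|<s$ at both $t_\pm$, then $\widehat H(t_-)<k_\alpha/n<\widehat H(t_+)$, so $|\widehat q-q_\alpha|\le2s/c_\alpha$. Changing the candidate moves every calibration score, and hence the cutoff, by at most $\widehat\kappa$.

The interval $I=[\widehat\mu-q_\alpha,\widehat\mu+q_\alpha]$ lies in $\mathcal Y$. For $z\in\widehat\Gamma_\alpha\triangle I$, the number $|z-\widehat\mu|$ therefore lies between $q_\alpha$ and $\widehat q^z$. Two applications of Lemma 1 now give

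$$\mathbb P_{\rm test}\Big\{\mathrm{Leb}(\widehat\Gamma_\alpha\triangle I)>\frac{8s}{c_\alpha}+4\widehat\kappa\Big\}\le\frac{2v}{s^2}+\frac{L_\varepsilon r}{s}.\tag{8}$$

Put $\Delta_n=\sqrt{n^{-1}+\rho_n}+a_{n,T}$, so that $v=O_p(\Delta_n^2)$ and $r=O_p(\Delta_n)$. For fixed $A\ge2$ and large $n$, we may take $s=A^2\Delta_n$. On the pretraining event $\{v\le A\Delta_n^2,\ r\le A\Delta_n\}$, the right side of (8) is at most $(2+L_\varepsilon)/A$. Letting $n\to\infty$ and then $A\to\infty$ yields

$$\mathrm{Leb}(\widehat\Gamma_\alpha\triangle I)=O_p(\Delta_n+\kappa_n).$$

This proves (2), since $I$ has length $2q_\alpha$. It also proves (3), since $\mathrm{Leb}(I\triangle\Gamma_\alpha^*)\le2|\widehat\mu-m(\mathbf x_{n+1})|=O_p(\sqrt{a_{n,T}})$ by Markov's inequality given the predictor. □

## C STATISTICAL LEARNING PROOFS

In this appendix, positive constants $c,C$ depend only on $d,\beta,M,c_{\mathbf x},C_{\mathbf x}$. The derivative of softmax in direction $\mathbf v$ has entries $\pi_j(v_j-\sum_i\pi_iv_i)$, where $\boldsymbol\pi$ is its value. Consequently, in every dimension,

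$$\|\mathrm{softmax}(\mathbf a)-\mathrm{softmax}(\mathbf a')\|_1\le2\|\mathbf a-\mathbf a'\|_\infty.\tag{9}$$

**Lemma 2 (Comparator).** *If $C_0$ is large enough, some $f^\star\in\mathcal F_n$ satisfies $r(f^\star)\le Cn^{-2\beta/(2\beta+d)}$.*

*Proof.* Let $h=n^{-1/(2\beta+d)}$ and $N=nh^d=h^{-2\beta}\ge1$. Condition on $m$ and on the query $\mathbf x$. Taylor's theorem gives a vector $\boldsymbol\vartheta$ with $\mathbf e_0^\top\boldsymbol\vartheta=m(\mathbf x)$ and $|m(\mathbf x_i)-\boldsymbol\vartheta^\top\boldsymbol\psi(\mathbf u_i)|\le Ch^\beta\|\mathbf u_i\|^\beta$. Put

$$\boldsymbol\Sigma=\frac1N\sum_{i\le n}K_i\boldsymbol\psi(\mathbf u_i)\boldsymbol\psi(\mathbf u_i)^\top,\qquad \mathbf v=\frac1N\sum_{i\le n}K_i\boldsymbol\psi(\mathbf u_i)\{y_i-\boldsymbol\vartheta^\top\boldsymbol\psi(\mathbf u_i)\}.$$

The density of $\mathbf u_i$ is at most $C_{\mathbf x}h^d$, and a Gaussian times any polynomial is integrable. Thus every summand in these two sums has second moment at most $Ch^d$. Its mean has norm at most $Ch^d$ in the first sum and $Ch^{d+\beta}$ in the second. By independence,

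$$\|\mathbb E\boldsymbol\Sigma\|_F\le C,\qquad \mathbb E\|\boldsymbol\Sigma-\mathbb E\boldsymbol\Sigma\|_F^2\le C/N,\qquad \mathbb E\|\mathbf v\|^2\le C(N^{-1}+h^{2\beta})=2C/N.$$

The density of $\mathbf u_i$ is at least $c_{\mathbf x}h^d$ on one of the $2^d$ axis-parallel cubes of side $1/2$ with a vertex at the origin. Monomials are linearly independent on each such cube. Hence $\mathbb E\boldsymbol\Sigma\succeq2c\mathbf I$, uniformly in $\mathbf x$ and $h$.

By Markov's inequality, $c\mathbf I\preceq\boldsymbol\Sigma\preceq C\mathbf I$ on an event of probability at least $1-C/N$. On that event,

$$\mathbf G_h=\frac{\boldsymbol\Sigma}{N^{-1}+\mathbf e_0^\top\boldsymbol\Sigma\mathbf e_0}\succeq\lambda\mathbf I,\qquad \mathbf e_0^\top\mathbf G_h^{-1}\mathbf b_h-m(\mathbf x)=\mathbf e_0^\top\boldsymbol\Sigma^{-1}\mathbf v,$$

where $\lambda=c/(1+C)$. Take $f^\star=f_{h,\zeta}$ from Theorem 3 with this $\lambda$ and $\zeta=1/(3n)$. Its error is at most $\zeta+\|\mathbf v\|/c$ on the event and at most $2M$ elsewhere. Therefore $r(f^\star)\le C/N$.

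Its depth and sparsity are at most $C\log(en)$, and its parameters are bounded by $Ch^{-2}\le Cn^2$. Blocks with all parameters zero act as the identity, so padding with them places $f^\star$ in $\mathcal F_n$. □

Fix such a $C_0$. The next estimate is the standard parameter discretization, which the source paper also uses.

**Lemma 3 (Finite net).** *In the supremum norm over prompts with covariates in $[0,1]^d$ and responses in $\mathcal Y$, the class $\mathcal F_n$ has a $T^{-1}$-net $\mathcal G\subseteq\mathcal F_n$ with*

$$\log|\mathcal G|\le C\{\log^4(en)+\log(en)\log(eT)\}.$$

*Proof.* Write $L=L_n$ and $B=C_0n^2$, and use entrywise maximum norms. Softmax rows are probability vectors, so a block maps inputs bounded by $R\ge1$ to outputs bounded by $CB^3R$. All hidden states are therefore bounded by $R=(CB)^{3L}$.

On this range a block is $(CBR)^C$-Lipschitz jointly in its input and parameters, being a fixed composition of sums, matrix products, ReLU and softmax. Only the product of attention weights and values has an inner dimension depending on $n$. For that product, (9) and the unit row sums give a bound independent of $n$. Composing $L$ blocks shows that the map from parameters to predictors is Lipschitz with constant $\Lambda=\exp\{CL^2\log(eB)\}$.

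There are at most $CL$ parameters. Divide their cube into cells of side at most $1/(T\Lambda)$, and choose one admissible parameter vector from each cell that contains one. This gives $\log|\mathcal G|\le CL\log(3BT\Lambda)$, which is the stated bound. □

*Proof of Theorem 4.* On one task, let $\delta=f(D_n,\mathbf x_{n+1})-m(\mathbf x_{n+1})$ and

$$g_f=\{y_{n+1}-f(D_n,\mathbf x_{n+1})\}^2-\varepsilon_{n+1}^2=\delta(\delta-2\varepsilon_{n+1}).$$

Then $\mathbb Eg_f=r(f)$ and $|g_f|\le(2M+2)|\delta|$. Set $a=\frac12(2M+2)^{-2}$, so that $|ag_f|\le1$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives

$$\mathbb Ee^{\pm ag_f}\le\exp\{\pm ar(f)+ar(f)/2\}.$$

Let $\bar g_f$ be the average of $g_f$ over the $T$ training tasks. By independence, Markov's inequality and a union bound, with probability at least $1-2e^{-\gamma}$,

$$|\bar g_f-r(f)|\le\tfrac12r(f)+\omega\quad\text{for all }f\in\mathcal G,\qquad \omega=C(\log|\mathcal G|+\gamma)/T.$$

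Since $g_f$ is $C$-Lipschitz in $f$, the same bound holds on $\mathcal F_n$ after enlarging $C$. The difference $\widehat R_T(f)-\bar g_f$ does not depend on $f$, so $\bar g_{\widehat f_T}\le\bar g_{f^\star}$. Thus $r(\widehat f_T)\le3r(f^\star)+4\omega$, and Lemmas 2 and 3 give (5). □

## D SOFTMAX-TRANSFORMER REALIZATION

In this appendix, constants depend only on $d,p,M,\lambda$.

**ReLU arithmetic.** Call the coordinates of a token *registers*. An *instruction* is an assignment $z_i\leftarrow\ell(\mathbf z)+c|z_j|$, where $\ell$ is affine and $c\in\mathbb R$. One block with zero attention matrices executes it at every token, by adding to register $i$ the four hidden units

$$\mathrm{ReLU}(\ell(\mathbf z)-z_i)-\mathrm{ReLU}(z_i-\ell(\mathbf z))+c\,\mathrm{ReLU}(z_j)+c\,\mathrm{ReLU}(-z_j).$$

The other registers are unchanged. All instructions in our construction have coefficients bounded by a constant.

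**Lemma 4 (Multiplication and division).** *Let $a,b,w$ be affine functions of the input registers, and let $k\ge1$. A fixed sequence of $4k+3$ instructions, using one scratch register and one output register, computes $ab/w$ with error at most $4^{-k}w$ whenever $w>0$ and $|a|,|b|\le w$.*

*Proof.* If $|t_0|\le w$, the sequence $t_{j+1}=w-2|t_j|$ stays in $[-w,w]$. Identity (4), which is checked by expanding the square, telescopes to

$$\frac{t_0^2}{w}-\sum_{j<k}4^{-j}\Big(|t_j|-\frac w4\Big)=4^{-k}\frac{t_k^2}{w}\in[0,4^{-k}w].$$

Clear the output register. Add this sum for $t_0=(a+b)/2$, and subtract it for $t_0=(a-b)/2$. Each pass takes one instruction to load $t_0$ and two per term. The two exact values of $t_0^2/w$ differ by $ab/w$. □

It follows that *a fixed polynomial on a fixed box can be evaluated with error $C4^{-k}$ by $Ck$ instructions and three scratch registers*, for all $k\ge C$. To see this, take a constant $w$ exceeding by one the magnitude of every variable and every partial product in its monomials. Lemma 4, followed by multiplication by the constant $w$, appends one factor to a running product with error at most $4^{-k}w^2$. By induction over the fixed number of factors, the accumulated error is at most $C4^{-k}\le1$, so the operands stay in $[-w,w]$. Add the monomials to the output one at a time, with their coefficients.

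*Proof of Theorem 3.* Consider the uncentered moments

$$\mathbf A=\sum_{i\le n}w_i\boldsymbol\psi(\mathbf x_i)\boldsymbol\psi(\mathbf x_i)^\top,\qquad \mathbf b=\sum_{i\le n}w_iy_i\boldsymbol\psi(\mathbf x_i),$$

whose entries are bounded by $M+1$. We have $\boldsymbol\psi(\mathbf x+h\mathbf u)=\mathbf U\boldsymbol\psi(\mathbf u)$ for a triangular matrix $\mathbf U$ with diagonal entries in $[h^p,1]$. Hence $\mathbf A=\mathbf U\mathbf G_h\mathbf U^\top$, $\mathbf b=\mathbf U\mathbf b_h$ and $\boldsymbol\psi(\mathbf x)=\mathbf U\mathbf e_0$. Cramer's rule gives

$$\mathbf e_0^\top\mathbf G_h^{-1}\mathbf b_h=\frac{\boldsymbol\psi(\mathbf x)^\top\mathrm{adj}(\mathbf A)\,\mathbf b}{\det\mathbf A}=:\frac{P_1}{P_0},\qquad P_0\ge\tau:=\min\{1,(\lambda h^{2p})^J\}.\tag{10}$$

Here $P_0$ and $P_1$ are fixed polynomials in $(\mathbf x,\mathbf A,\mathbf b)$. All stages use the same precision $k$, the least integer with

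$$\xi:=4^{-k}h^{-2}\le c_0\zeta\tau^2,$$

where $c_0>0$ is a sufficiently small constant. In particular, $k\le C\log(e/(h\zeta))$.

*Stage 1: features.* Let $\iota_j$ be the query indicator of token $j$. At every token, evaluate $s_j=\|\mathbf x_j\|^2/2$ and the entries of

$$(1-\iota_j)\boldsymbol\psi(\mathbf x_j)\boldsymbol\psi(\mathbf x_j)^\top,\qquad y_j\boldsymbol\psi(\mathbf x_j),$$

each with error $C4^{-k}$. Both displayed arrays vanish at the query token, whose response register is zero. We mark computed values by a tilde.

*Stage 2: aggregation.* Use one attention layer with queries $\sqrt{W_0}\,h^{-2}(\mathbf x_j,1,\mathbf 0)$ and keys $(\mathbf x_j,-\widetilde s_j,\mathbf 0)$. Let its value matrix copy the two arrays into unused registers, and set the feed-forward part of the block to zero. The logits in the query row are within $C\xi$ of

$$h^{-2}(\mathbf x^\top\mathbf x_j-s_j)=-\tfrac12\|\mathbf u_j\|^2+\tfrac12h^{-2}\|\mathbf x\|^2,\qquad \mathbf u_{n+1}=\mathbf 0.$$

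The last term does not depend on $j$, so these exact logits give weight $w_j$ to context token $j$. By (9), the query token now holds $\mathbf A$ and $\mathbf b$ with entrywise error $C\xi\le1$.

*Stage 3: one division.* Evaluate $P_0$ and $P_1$ at the computed moments. These lie in a fixed box, on which both polynomials are bounded and Lipschitz. Therefore

$$|\widetilde P_0-P_0|+|\widetilde P_1-P_1|\le C\xi\le\tau/2,\qquad \widetilde P_0\ge\tau/2,\qquad |\widetilde P_0|,|\widetilde P_1|\le R$$

for a constant $R\ge1$. Let $2^{-l}$ be the largest power of two not exceeding $\tau/(2R)$. Lemma 4 applies to $(a,b,w)=(2^{-l}\widetilde P_1,\,2^{-l},\,\widetilde P_0)$. Write its output in register $d+1$ and double it $2l$ times. The result differs from (10) by at most

$$4^{l-k}R+\big|\widetilde P_1/\widetilde P_0-P_1/P_0\big|\le C\xi/\tau^2\le\zeta.$$

The final clipping does not increase this error.

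*Size.* The construction uses $d+3$ input registers, one for $s_j$, $2(J^2+J)$ for the arrays and their averages, two for $P_0,P_1$, and three for scratch. The total is $d+2J^2+2J+9\le W_0$. There are at most $C(k+l)\le C\log(e/(h\zeta))$ blocks, each with a bounded number of parameters. The query matrix in Stage 2 has entries at most $Ch^{-2}$, and every other parameter is bounded by $C$. No parameter depends on $n$. □
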